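# Rank-two learning machines from which no parameter can be smoothly removed

Claude

*Autonomous unpublished manuscript*

**Keywords:** Identifiability; Parameter redundancy; Exhaustive summary; Reparameterization; Lower bound

## Abstract

A model whose exhaustive summary has a rank-deficient Jacobian matrix is commonly said to be expressible with fewer parameters. This is true near a point of maximal rank. We show that it can fail completely at a singular point. First, for every $k\ge2$ we construct a monomial summary with $k$ parameters and rank two that has no smooth ($C^\infty$) reparameterization with fewer than $k$ parameters near the origin, and no polynomial one on any nonempty open set. The construction is effective, although its degrees are very large. Second, we show that the obstruction appears at a finite order of differentiation, depending on $k$. It forces the derivatives of reduced models to blow up at regular points approaching the origin. Third, we use classical tools to delimit the result. The rank does bound the number of parameters for polynomial summaries of rank one, for analytic summaries of constant rank, and for polynomial summaries when the reduced model need only be Lipschitz.

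## 1. Introduction

Parametric models are usually assembled from parts, and the assembled model often has more parameters than its behavior can reveal. The standard diagnosis uses an *exhaustive summary*, a vector $\mathbf s(\theta)$ that determines the model and is determined by it. If there are $k$ parameters but the Jacobian matrix of $\mathbf s$ has rank $r<k$, the standard remedy is to write

$$\mathbf s(\theta)=\mathbf g(\beta(\theta)) \tag{1}$$

with a shorter parameter vector $\beta$. Both maps should be smooth, for at least two reasons:

(a) *Statistical inference.* Scores, information matrices and asymptotic expansions are obtained by differentiating the reduced model.

(b) *Learning dynamics.* Gradient methods can spend a long time near singular points, such as those where weights vanish [1]. A reduced model should remain valid there.

Catchpole and Morgan [2] linked parameter redundancy to rank deficiency for exponential families. Cole et al. [3] and Ran and Hu [4] stated the criterion for exhaustive summaries. According to [4, Theorem 6], a model on $\mathbb R^k$ can be expressed through fewer parameters exactly when its Jacobian matrix is column rank-deficient everywhere. Constructing the reduced model is the first open problem listed in [4]. Near a point of maximal rank, the constant rank theorem gives a solution with $r$ parameters; see [5,6] for constructions. We ask how much of this survives elsewhere. One might hope for a bound in terms of $r$, or at least that one parameter can be removed when $k$ is much larger than $r$.

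The closest earlier results are algebraic. A polynomial summary of rank one needs only one parameter [7], and a homogeneous polynomial summary of rank two needs at most three [8]. If $\mathbf s$, $\beta$ and $\mathbf g$ are all required to be monomial maps, the least number of parameters is the *nonnegative integer rank* of the exponent matrix. For matrices of rank two this number can be three [9], and Gouveia and Wiebe showed that it is unbounded (see [10, Section 1]). Such matrix bounds do not apply once $\beta$ and $\mathbf g$ may contain sums. To our knowledge, no unbounded lower bound at fixed rank was known for general polynomial reparameterizations, let alone smooth ones.

The contribution of this paper has three parts:

(1) For all $2\le k\le N$, we construct a monomial summary with $k$ parameters and rank two with the following property. In every smooth factorization (1) near the origin with at most $N$ new parameters, $\beta$ has rank $k$ (Theorem 1). Thus the trivial bound of $k$ parameters is optimal at every rank $2\le r\le k$ (Corollary 1).

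(2) We give a quantitative form of the bound for approximate factorizations of class $C^m$, where $m$ depends on $k$ (Theorem 2).

(3) We record upper bounds showing that, for polynomial summaries, an unbounded gap requires rank at least two, a singular point, and more than Lipschitz regularity of $\mathbf g$ (Theorem 3).

Section 2 fixes the definitions. Section 3 proves the main lower bound, and Section 4 gives its quantitative form. Section 5 contains the upper bounds, and Section 6 concludes.

## 2. Models and definitions

Let $\mathscr M(\theta)$ be a model whose parameter ranges over an open set $\Theta\subseteq\mathbb R^k$. *Smooth* means $C^\infty$, and $\mathbb N=\{0,1,2,\dots\}$.

**Definition 1.** A map $\mathbf s=(s_0,\dots,s_{q-1}):\Theta\to\mathbb R^q$ is an *exhaustive summary* if

$$\mathscr M(\theta)=\mathscr M(\theta')\iff \mathbf s(\theta)=\mathbf s(\theta').$$

The *rank* of a smooth map is the largest rank of its Jacobian matrix. Points at which this rank is attained are *regular*, and the other points are *singular*.

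**Definition 2.** A *reparameterization with $d$ parameters* on an open set $U\subseteq\Theta$ consists of a map $\beta:U\to\mathbb R^d$ and a map $\mathbf g$, defined on an open set containing $\beta(U)$, such that (1) holds on $U$. It is *smooth*, *$C^m$* or *polynomial* if both maps are.

With $U=\Theta$ and $d<k$, this is parameter redundancy as in [4, Definition 4], with the regularity made explicit. The new parameters need not be identifiable or functionally independent. The values of $\mathbf g$ outside $\beta(U)$ need not belong to the model.

**Remark.** Every map $\mathbf s$ is an exhaustive summary of the regression model

$$f(x,\theta)=\sum_{t=0}^{q-1}s_t(\theta)x^t. \tag{2}$$

Suppose that $f(x,\theta)=F(x,\beta(\theta))$, where $F$ is smooth in its second argument. Interpolation at $q$ inputs then gives (1) with $\mathbf g$ smooth. Our lower bounds therefore concern the model (2) itself, however it is rewritten. The same holds for the Gaussian model with mean $\mathbf s(\theta)$ and identity covariance, and for the linear system with impulse response $\mathbf s(\theta)$.

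Table 1 lists the bounds discussed in this paper.

**Table 1.** Number of parameters in a reparameterization.

| Summary | Maps $\beta,\mathbf g$ | Domain | Number of parameters |
|---|---|---|---|
| Smooth, rank $r$ | Smooth | Near a regular point | $r$ suffice |
| Polynomial, rank 1 | Polynomial | $\mathbb R^k$ | 1 suffices [7] |
| Homogeneous polynomial, rank 2 | Polynomial | $\mathbb R^k$ | 3 suffice [8] |
| Monomial, rank 2 | Monomial | $\mathbb R^k$ | Unbounded [10] |
| Analytic, constant rank $r$ | Smooth | $\Theta$ | $2r$ suffice (Theorem 3) |
| Polynomial, rank $r$ | Polynomial $\beta$, Lipschitz $\mathbf g$ | $\mathbb R^k$ | $2r+1$ suffice (Theorem 3) |
| Monomial, any rank $r\ge2$ | Smooth | Near the origin | All $k$ can be needed (Corollary 1) |

## 3. Lower bound for smooth reparameterizations

The sufficiency argument in [4] chooses a vector field in the kernel of the Jacobian matrix and takes $k-1$ of its first integrals as new parameters. This works near a point where the field does not vanish. A lower bound must exclude every other choice of $\beta$ and $\mathbf g$, with no bound on their degrees. We do so by limiting the length of certain chains of ideals in terms of $d$ alone.

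The first two lemmas adapt to local rings a classical argument on ascending chains; see Seidenberg [11]. Let $h:\mathbb N\to\mathbb N$. A sequence $\alpha_0,\alpha_1,\ldots$ in $\mathbb N^N$ is *bad* if there is no pair $t'<t$ with $\alpha_{t'}\le\alpha_t$ componentwise. It is *$h$-controlled* if the entries of $\alpha_t$ have sum at most $h(t)$ for every $t$.

**Lemma 1.** *The number of terms in an $h$-controlled bad sequence in $\mathbb N^N$ has a finite maximum $L(N,h)$.*

**Proof.** These sequences form a finitely branching tree under extension. Dickson's lemma [12] states that no infinite bad sequence exists. By König's lemma, the tree is finite. □

**Lemma 2.** *Let $A$ be a Noetherian local ring whose maximal ideal $\mathfrak m$ can be generated by $N$ elements. Suppose that $g_0,\dots,g_{\ell-1}\in A$ satisfy*

$$g_t\notin(g_0,\dots,g_{t-1})+\mathfrak m^{h(t)+1},\qquad 0\le t<\ell. \tag{3}$$

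*Then $\ell\le L(N,h)$.*

**Proof.** Let $\kappa=A/\mathfrak m$. Fix $N$ generators of $\mathfrak m$ and a monomial order on $\kappa[Y_1,\dots,Y_N]$. For every ideal $J$ of $A$, the generators define a graded surjection

$$\kappa[Y_1,\dots,Y_N]\longrightarrow\bigoplus_{j\ge0}(\mathfrak m^j+J)/(\mathfrak m^{j+1}+J).$$

Let $E(J)$ be the ideal of leading monomials of its kernel. Then $J\subseteq J'$ implies $E(J)\subseteq E(J')$. The monomials outside $E(J)$ give a homogeneous basis of the target. Hence

$$\operatorname{length}A/(J+\mathfrak m^{n+1})=\#\{\alpha\in\mathbb N^N:|\alpha|\le n,\ Y^\alpha\notin E(J)\}. \tag{4}$$

Put $J_t=(g_0,\dots,g_{t-1})$, with $J_0=0$, and take $n=h(t)$. By (3), the left side of (4) is strictly smaller for $J_{t+1}$ than for $J_t$. So there is a monomial

$$Y^{\alpha_t}\in E(J_{t+1})\setminus E(J_t),\qquad |\alpha_t|\le h(t).$$

For $t'<t$, the monomial $Y^{\alpha_{t'}}$ lies in $E(J_t)$ and therefore does not divide $Y^{\alpha_t}$. Thus $\alpha_0,\dots,\alpha_{\ell-1}$ is an $h$-controlled bad sequence. □

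We now define the models. Let

$$\lambda=\frac{3+\sqrt5}{2},\qquad c_n=\lambda^n+\lambda^{-n}\quad(n\in\mathbb Z).$$

Then $c_{-n}=c_n$ and $c_{n-1}+c_{n+1}=3c_n$. The numbers $c_0,c_1,c_2,c_3,\ldots=2,3,7,18,\ldots$ are strictly increasing integers, and $c_n\le2\cdot3^{|n|}$. For $k\ge2$ and integers $0=n_1<n_2<\dots<n_k$, put

$$s_t(\theta)=\prod_{i=1}^k\theta_i^{\,c_{t-n_i}},\qquad t=0,1,\dots,n_k. \tag{5}$$

This summary has rank two. Indeed, its exponent matrix has entries

$$c_{t-n_i}=\lambda^t\lambda^{-n_i}+\lambda^{-t}\lambda^{n_i},$$

so the matrix has rank two and any two of its columns are independent. Since $\theta_i\,\partial s_t/\partial\theta_i=c_{t-n_i}s_t$, the Jacobian matrix has rank two wherever no $\theta_i$ vanishes. By continuity, its rank is at most two everywhere.

The spacing of the $n_i$ will be governed by

$$h_n(t)=2(n+1)3^{t+n},\qquad \Lambda_N(n)=L(N,h_n). \tag{6}$$

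Decreasing multiples of a unit vector show that $\Lambda_N(n)>n$. The value $\Lambda_N(n)$ can be computed by searching the tree in Lemma 1.

We study factorizations through formal power series. Let $K$ be a field, and put

$$R=K[[\theta_1,\dots,\theta_k]],\qquad S=K[[y_1,\dots,y_d]].$$

Series $\beta_1,\dots,\beta_d\in R$ without constant terms define a substitution homomorphism $\varphi:S\to R$, $y_l\mapsto\beta_l$. We call $\varphi$ a *formal reparameterization* if every $s_t$ lies in $\varphi(S)$. A smooth reparameterization near the origin gives a formal one over $\mathbb R$: translate so that $\beta(0)=0$ and take Taylor series.

Let $I_i=(\theta_1,\dots,\theta_i)R$, with $I_0=0$, and let $P_i=\varphi^{-1}(I_i)$. Each $I_i$ is prime, so we obtain a chain of prime ideals of $S$,

$$P_0\subseteq P_1\subseteq\dots\subseteq P_k. \tag{7}$$

We use the following standard facts [13]. The ring $S$ is a regular local ring of dimension $d$, and in particular a unique factorization domain. Its localization at any prime is regular, so the maximal ideal of that localization can be generated by $d$ elements.

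**Lemma 3.** *Let $\varphi$ be a formal reparameterization of (5) over any field, with $d\le N$. Then $P_0\ne P_1$. Moreover, $P_a\ne P_b$ whenever $1\le a<b\le k$ and $n_b\ge\Lambda_N(n_a)$.*

**Proof.** Choose $g_t\in S$ with $\varphi(g_t)=s_t$. Since $s_0$ is a nonzero element of $I_1$, we have $g_0\in P_1\setminus P_0$.

Suppose that $P_a=P_b=P$, and put $h=h_{n_a}$. We need two properties of $s_0,\dots,s_{n_b}$:

(i) The exponent of $\theta_b$ in $s_t$ is $c_{n_b-t}$, which strictly decreases with $t$.

(ii) The total degree of $s_t$ in $\theta_1,\dots,\theta_a$ is at most $2a\,3^{t+n_a}$. This is at most $h(t)$, because $a\le n_a+1$.

Let $A=S_P$, with maximal ideal $\mathfrak m=PA$. Since $P=P_b$, the map $\varphi$ sends $S\setminus P$ into $R\setminus I_b$. It therefore extends to a homomorphism $A\to R_{I_b}$. Since also $P=P_a$, this extension sends $\mathfrak m$ into $I_aR_{I_b}$.

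We claim that (3) holds in $A$ for $0\le t\le n_b$. Suppose that it fails for some $t$, and write $e=c_{n_b-t}$. Applying $\varphi$ and using (i), we get

$$s_t\in JR_{I_b},\qquad\text{where }J=\theta_b^{\,e+1}R+I_a^{\,h(t)+1}. \tag{8}$$

Thus $us_t\in J$ for some $u\in R\setminus I_b$. The series $u$ has a nonzero term involving none of $\theta_1,\dots,\theta_b$. Multiplication by the monomial $s_t$ causes no cancellation. By (ii), $us_t$ therefore has a nonzero term with exponent $e$ in $\theta_b$ and total degree at most $h(t)$ in $\theta_1,\dots,\theta_a$. No element of $J$ has such a term, and the claim follows.

Lemma 2 now gives $n_b+1\le L(N,h)=\Lambda_N(n_a)$, contrary to the hypothesis. □

**Theorem 1.** *(No smooth reduction at rank two). Let $2\le k\le N$, and let $\mathbf s$ be the rank-two summary (5) with*

$$n_1=0,\qquad n_{i+1}=\Lambda_N(n_i)\quad(1\le i<k).$$

*In every smooth reparameterization near the origin with $d\le N$ parameters, the matrix $\partial\beta/\partial\theta$ has rank $k$ on a dense open subset of some neighborhood of the origin. In particular, there is no smooth reparameterization near the origin with fewer than $k$ parameters.*

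**Proof.** Pass to the formal reparameterization over $\mathbb R$. By Lemma 3, all $k$ inclusions in (7) are strict. This already gives $d=\dim S\ge k$.

To obtain the rank, choose $G_i\in P_i\setminus P_{i-1}$ and put $b_i=\varphi(G_i)\in I_i\setminus I_{i-1}$. Order exponent vectors lexicographically, comparing the exponent of $\theta_1$ first. Let $\xi_i\theta^{a_i}$ be the least nonzero term of $b_i$, where $a_i=(a_{i1},\dots,a_{ik})$.

Since $b_i\notin I_{i-1}$, we have $a_{ij}=0$ for $j<i$. Since $b_i\in I_i$, it follows that $a_{ii}>0$. So the matrix $(a_{ij})$ is triangular and nonsingular.

Every term of $\theta_j\,\partial b_i/\partial\theta_j$ has exponent at least $a_i$ in this order, and the coefficient of $\theta^{a_i}$ is $\xi_ia_{ij}$. Hence the coefficient of $\theta^{a_1+\dots+a_k}$ in $\det(\theta_j\,\partial b_i/\partial\theta_j)$ is

$$\xi_1\cdots\xi_k\det(a_{ij})\ne0. \tag{9}$$

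By the chain rule and the Cauchy–Binet formula, some $k\times k$ minor of $\partial\beta/\partial\theta$ has a nonzero Taylor series. This minor, or one of its partial derivatives, is then nonzero throughout a neighborhood of the origin. The minor cannot vanish identically on any nonempty open subset of that neighborhood. □

Geometrically, consider the nested subspaces $V_i=\{\theta_1=\dots=\theta_i=0\}$. The summary collapses $V_1$, and with it all later $V_i$, to one point. Lemma 3 says that a map $\beta$ with at most $N$ components must nevertheless keep the formal images of these subspaces distinct. Each distinction costs one dimension.

The number $N$ may be chosen far larger than $k$. Lowering the rank of $\beta$ near the origin even to $k-1$ then requires more than $N$ parameters.

**Corollary 1.** *For all $2\le r\le k$, there is a monomial summary on $\mathbb R^k$ of rank $r$ that has no smooth reparameterization with fewer than $k$ parameters near the origin. It has no polynomial reparameterization with fewer than $k$ parameters on any nonempty open set.*

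**Proof.** Take $N=k$ in Theorem 1 and, if $r\ge3$, append the components $\theta_3,\dots,\theta_r$. The first two columns of the original exponent matrix are independent, so the rank becomes $r$. A reparameterization of the enlarged summary gives one of the original summary. Finally, a polynomial identity (1) on a nonempty open set holds on all of $\mathbb R^k$. □

Wide spacing is used only to reach the exact value $k$. An unbounded gap already occurs in a family given in closed form.

**Corollary 2.** *Let $d_k$ be the least number of parameters in a smooth reparameterization near the origin of the rank-two summary*

$$s_t(\theta)=\prod_{i=1}^k\theta_i^{\,c_{t+1-i}},\qquad t=0,\dots,k-1.$$

*Then $d_k\to\infty$ as $k\to\infty$.*

**Proof.** This is (5) with $n_i=i-1$. Given $N$, put $u_0=0$ and $u_{j+1}=\Lambda_N(u_j)$. Suppose that $k>u_N$ and $d_k\le N$. Lemma 3 gives

$$P_0\subsetneq P_{u_0+1}\subsetneq P_{u_1+1}\subsetneq\dots\subsetneq P_{u_N+1}.$$

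These are $N+1$ strict inclusions of primes in a ring of dimension at most $N$, which is impossible. □

We give two examples.

**Example 1.** The summary (5) satisfies the difference equation $s_{t-1}s_{t+1}=s_t^3$. For positive parameters, the model is therefore determined by the two identifiable quantities $\beta=(s_0,s_1)$. The resulting map $\mathbf g$ has poles, beginning with $s_2=s_1^3/s_0$. For the spacing of Theorem 1, no choice of fewer than $k$ parameters gives a reduction that is smooth at the origin.

**Example 2.** For $k=4$, a separate argument gives an example of degree nine. Let $s_0,\dots,s_3$ be the monomials whose exponent vectors are the rows of

$$\begin{pmatrix}5&3&1&0\\3&2&1&1\\1&1&1&2\\0&1&2&5\end{pmatrix}. \tag{10}$$

This symmetric matrix has rank two. Its rows and columns lie in

$$\Gamma=\{w\in\mathbb N^4:w_1+w_3=2w_2,\ w_2+w_4=3w_3\}.$$

A nonzero $w\in\Gamma$ has $w_2,w_3\ge1$, so its entries have sum $2w_2+3w_3\ge5$. Each row and column of (10) has sum less than 10. Suppose that there is a formal reparameterization over $\mathbb R$ with $d=3$. Over the fraction field of $R$, the matrix $\partial\beta/\partial\theta$ has rank two or three.

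*Rank two.* The Jacobian matrices of $\beta$ and $\mathbf s$ then have the same kernel. It contains $(\theta_1,-2\theta_2,\theta_3,0)^{\mathrm T}$ and $(0,\theta_2,-3\theta_3,\theta_4)^{\mathrm T}$. Thus every term of each $\beta_l$ has its exponent in $\Gamma\setminus\{0\}$, and so has degree at least 5. Modulo terms of degree at least 10, the four distinct monomials $s_t$ are then linear combinations of $\beta_1,\beta_2,\beta_3$. This is impossible.

*Rank three.* By the chain rule, $\ker\varphi$ is closed under partial differentiation. It is a proper ideal, so it is zero. The preimages $g_t$ of the $s_t$ therefore satisfy $g_0g_2=g_1^2$ and $g_1g_3=g_2^3$.

For each prime factor $p$ of $g_0g_1g_2g_3$, its multiplicities in $g_0,\dots,g_3$ form a vector $w(p)\in\Gamma\setminus\{0\}$. Also, $\varphi(p)$ divides a monomial, so it is a unit times a monomial $\prod_i\theta_i^{\nu_i(p)}$. Column $i$ of (10) equals $\sum_p\nu_i(p)w(p)$. Its sum is less than 10, so exactly one prime $p_i$ contributes, and $\nu_i(p_i)=1$. The columns are distinct, so the $p_i$ are distinct. Hence $\varphi(p_i)$ is a unit times $\theta_i$. The linear parts of three series would then span four variables, which is impossible.

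Thus all four parameters are needed in a smooth reparameterization near the origin.

## 4. Lower bound for approximate reparameterizations

Theorem 1 concerns an exact identity at a singular point. In practice one may work only at regular points, or accept a small error. We show that the obstruction then appears as a lower bound on derivatives. The passage from formal series to finite order is a standard compactness argument from approximation theory in local rings; compare [14].

**Theorem 2.** *Let $\mathbf s$ be the summary of Theorem 1 with $N=k$. There are positive integers $m,D$ and a constant $\gamma>0$, depending only on $k$, with the following property.*

*Let $\|\theta^0\|\le1$ and $d<k$. Let $\beta$ be a $C^m$ map into $\mathbb R^d$ defined near $\theta^0$, and let $\mathbf g$ be a $C^m$ map defined near $\beta(\theta^0)$. Suppose that all partial derivatives of orders $1,\dots,m$ of $\beta$ at $\theta^0$, and of $\mathbf g$ at $\beta(\theta^0)$, have absolute value at most $B$, where $B\ge1$. Suppose also that those of $\mathbf s-\mathbf g\circ\beta$ at $\theta^0$ have absolute value at most $\varepsilon$. Then*

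$$B^D\,(\|\theta^0\|+\varepsilon)\ge\gamma. \tag{11}$$

**Proof.** By adding zero components to $\beta$, we may assume that $d=k-1$. Regard the coefficients of formal maps $\beta$ and $\mathbf g$ without constant terms as a countable family $z$ of indeterminates. For $\alpha\ne0$, let $F_{t,\alpha}\in\mathbb Q[z]$ be the coefficient of $\theta^\alpha$ in $g_t\circ\beta-s_t$. It involves only coefficients of order at most $|\alpha|$.

Suppose that these polynomials generate a proper ideal. The quotient by a maximal ideal containing them is then a field over which $\mathbf s$ has a formal reparameterization with $k-1$ parameters. Lemma 3 makes all $k$ inclusions in (7) strict, contradicting $\dim S=k-1$. Hence, for some $m$, there is an identity

$$1=\sum_t\sum_{1\le|\alpha|\le m}H_{t,\alpha}(z)F_{t,\alpha}(z),\qquad H_{t,\alpha}\in\mathbb Q[z]. \tag{12}$$

Set all coefficients of order greater than $m$ to zero in this identity. Let $D\ge1$ bound the degrees of the $H_{t,\alpha}$.

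Now evaluate (12) at the vector $z^0$ of Taylor coefficients, of orders $1,\dots,m$, of the given maps at $\theta^0$ and $\beta(\theta^0)$. These coefficients are bounded by $B$, so $|H_{t,\alpha}(z^0)|\le C_1B^D$. By the chain rule,

$$|F_{t,\alpha}(z^0)|=\frac{|\partial^\alpha(g_t\circ\beta)(\theta^0)-\partial^\alpha s_t(0)|}{\alpha!}\le\varepsilon+C_2\|\theta^0\|.$$

The constants $C_1,C_2$ and the number of summands depend only on $k$. Substitution in (12) proves (11). □

Taking $\theta^0=0$ and $\varepsilon=0$ excludes $C^m$ reparameterizations with fewer than $k$ parameters near the origin. It does so for every summary that agrees with $\mathbf s$ to order $m$ there. At a regular point $\theta^0$ in the unit ball, exact reductions do exist, but each $C^m$ reduction satisfies

$$B\ge(\gamma/\|\theta^0\|)^{1/D}.$$

Thus the blow-up seen in Example 1 cannot be avoided by keeping $k-1$ parameters instead of two.

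## 5. Upper bounds in terms of the rank

Theorem 1 uses rank two, a singular point and a smooth reduced model. The next theorem shows what happens without each of them. We claim no novelty for it. Part (a) is classical [7], and part (b) is an application of Whitney's embedding theorem [15]. Part (c) is the generic projection argument of Birbrair et al. [16]; the count $2r+1$ also appears in Sontag's work on identification experiments [17].

**Theorem 3.** *Let $\mathbf s$ have rank $r\ge1$.*

*(a) If $\mathbf s$ is polynomial and $r=1$, it has a polynomial reparameterization on $\mathbb R^k$ with one parameter.*

*(b) If $\mathbf s$ is real analytic and every point of $\Theta$ is regular, it has a smooth reparameterization on $\Theta$ with $2r$ parameters.*

*(c) If $\mathbf s$ is polynomial, it has a reparameterization on $\mathbb R^k$ with $2r+1$ parameters in which $\beta$ is polynomial and $\mathbf g$ is Lipschitz.*

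**Proof.** (a) The field $\mathbb R(\mathbf s)$ has transcendence degree one over $\mathbb R$. A subfield of $\mathbb R(\theta)$ of transcendence degree one that contains $\mathbb R$ and a nonconstant polynomial is generated by a single polynomial $\beta$ [7, Section 1.2]. Write $s_t=u(\beta)/v(\beta)$ with $u,v$ coprime. Bézout's identity shows that $v(\beta)$ divides 1 in $\mathbb R[\theta]$, so $v$ is constant.

(b) Let $\mathcal G$ be the set of germs of $r$-dimensional analytic submanifolds of $\mathbb R^q$. Each such submanifold $Z$ provides a chart on $\mathcal G$, sending $x\in Z$ to the germ of $Z$ at $x$. The map $\iota:\mathcal G\to\mathbb R^q$ taking a germ to its base point is smooth.

The space $\mathcal G$ is Hausdorff. Indeed, two germs that cannot be separated have the same base point, and their representatives agree on relatively open sets arbitrarily close to it. They coincide by the identity theorem.

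By the constant rank theorem, $\mathbf s$ maps a small neighborhood of each $\theta$ submersively onto an analytic submanifold. Let $\pi(\theta)$ be its germ at $\mathbf s(\theta)$. Then $\pi$ is a submersion and $\mathbf s=\iota\circ\pi$. Its image $M$ is a second countable Hausdorff $r$-manifold.

Whitney's theorem [15] gives a smooth embedding $e:M\to\mathbb R^{2r}$. Let $\rho$ be the retraction of a tubular neighborhood onto $e(M)$. Take $\beta=e\circ\pi$ and $\mathbf g=\iota\circ e^{-1}\circ\rho$.

(c) The set $X=\mathbf s(\mathbb R^k)$ is semialgebraic of dimension $r$. The unit vectors $(x-x')/\|x-x'\|$, for distinct $x,x'\in X$, form a semialgebraic set of dimension at most $2r$. Its closure is compact and has the same dimension. A generic linear map $T:\mathbb R^q\to\mathbb R^{2r+1}$ has no zero on this closure. Hence $T|_X$ has a Lipschitz inverse. Extend that inverse componentwise to a Lipschitz map $\mathbf g$ on $\mathbb R^{2r+1}$, and take $\beta=T\circ\mathbf s$. □

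**Example 3.** The standard Hopf fibration shows that $2r$ in part (b) cannot be replaced by $r$. Let $\mathbf s:\mathbb R^3\to\mathbb S^2\subset\mathbb R^3$ be inverse stereographic projection followed by the Hopf map. It is a surjective analytic submersion with connected fibers.

In a $C^1$ reparameterization with two parameters, the Jacobian matrices of $\beta$ and $\mathbf s$ would have the same kernel. So $\beta$ would be constant on the fibers and would induce a continuous injection $\mathbb S^2\to\mathbb R^2$. This contradicts the Borsuk–Ulam theorem.

## 6. Conclusion

The rank criterion for parameter redundancy is valid near regular points, but it cannot be extended to smooth reparameterizations of the whole parameter space. For polynomial summaries on $\mathbb R^k$, the worst-case number of parameters is now known exactly: it is one at rank one and $k$ at every rank from two to $k$. Any general solution of the reparameterization problem in [4] must therefore restrict the models or the domain, or give up smoothness.

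Two questions remain for future work:

(1) Bounds such as $L(N,h)$ grow at an Ackermann-type rate in $N$ [18]. The models of Theorem 1 are therefore enormous, and our proof of Corollary 2 gives only very slow growth. Example 2 suggests that much smaller examples may exist. We do not know the least degree at which a rank-two summary can need all $k$ parameters.

(2) The order $m$ in Theorem 2 depends on $k$, while a Lipschitz reduced model of a polynomial summary needs at most $2r+1$ parameters. We have not determined whether, for each fixed finite $m$, polynomial summaries of rank $r$ have $C^m$ reparameterizations whose number of parameters is bounded in terms of $r$ and $m$.
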